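# Sharp Limits on the Offset of Data-Driven Moving Horizon Estimation for Slow Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine how small the offset caused by bounded offline noise can be made in the data-driven moving horizon estimation (MHE) scheme of Wolff, Lopez, and Müller. We treat the scheme without state constraints, for uniformly controllable single-input systems that contract in every direction with a time constant of order $T$. The gain from the online noise is required to be at most of order $1/T$, and offsets are counted between the noise level $\varepsilon$ and the size of the state. For the horizon $L$, the best offset over all bounded experiments and all weights has the order $(1+T/L)(\varepsilon\sqrt L\,\delta_L+\varepsilon^2)$, where $\delta_L$ is the distance of $A^L$ from $\pm I$. The best horizon gives $\varepsilon+\varepsilon^{4/3}T^{1/3}$ for fast-sampled systems. For $r$ lightly damped modes with badly approximable frequencies, it gives $\varepsilon T^{r/(2r+2)}+\varepsilon^{4/3}T^{1/3}$. In contrast, after a suitable experiment, every state-space model consistent with the data has an offset of order $\varepsilon$.

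## I. INTRODUCTION

A state estimator that is built from noisy data inherits an error that persists even when the online measurements are exact. The size of this offset decides how accurate the offline sensors must be. Wolff, Lopez, and Müller [1] proposed a moving horizon estimation (MHE) scheme in which Hankel matrices of recorded inputs, outputs, and states replace the model, following the fundamental lemma [2]. They proved practical robust exponential stability (pRES), with an offset bound of order $\sqrt\varepsilon$ for small offline noise $\varepsilon$. Their scheme is competitive with identified models in simulations, and they left a theoretical comparison open.

Later results on data-driven MHE provide upper bounds for Gaussian noise [3] and for online outliers [4]. Direct and indirect methods have been compared in control [5], [6], and statistical lower bounds for predictive control are derived in [7]. Closest to our question are the comparisons of single-step and multi-step predictors in [8], [9], which concern random noise. For bounded noise, the worst-case error of least-squares impulse response estimates is known to diverge with the model order [10]. To our knowledge, the best offset attainable with the scheme of [1] has not been determined.

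We make three contributions, all for the slow single-input systems of Assumption 1, without state constraints, and under the gain requirement (5). First, we prove a lower bound on the offset that holds for every experiment, horizon, and choice of weights, even if these are tailored to the true system. Second, we show that the bound is attained up to a constant factor for every such system and every horizon. Third, we show that model-based estimation is not subject to it. As a consequence, the scheme tolerates offline noise of order at most $T^{-1/4}$, where $T$ is the time constant, whereas a fitted model tolerates a level independent of $T$. For oscillatory systems, the best horizon is governed by the Diophantine approximation of the eigenfrequencies.

Section II describes the setting, and Section III contains the main results. Section IV evaluates them for two families of systems, and Section V concludes. The theorems are proved in the Appendix.

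## II. PRELIMINARIES & SETUP

We write $|\cdot|$ for the Euclidean and the spectral norm, and $|\cdot|_1$, $|\cdot|_\infty$ for the sum and maximum norms. The pseudoinverse is denoted by $\dagger$, a stacked window by $x_{[a,b]}$, and its Hankel matrix of depth $L$ by $H_L(x_{[a,b]})$. An input is persistently exciting of order $L$ if this matrix has full row rank. We write $f\lesssim g$ if $f\le cg$ for a constant $c$ that depends only on the parameters $n$ and $\mu$ below, and $f\asymp g$ if $f\lesssim g\lesssim f$.

Consider
$$x(t+1)=Ax(t)+Bu(t),\qquad \tilde y(t)=Cx(t)+v(t),\tag{1}$$
with $x(t)\in\mathbb R^n$ and $u(t)\in[-1,1]$. Let $G(\omega)=(e^{i\omega}I-A)^{-1}B$.

**Assumption 1.** For some $T\ge2$ and $\mu\in(0,1]$, the following hold.

(a) The singular values of $A$ lie in $[1-1/T,\,1-\mu/T]$. Moreover, $|A|+|B|\le1$ and $|C|\le1$.

(b) $\max_\omega|q^\top G(\omega)|\ge\mu$ for every unit vector $q\in\mathbb R^n$.

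By (a), the unit ball is invariant, the system is detectable, and
$$|B|\le1/T,\qquad |G(\omega)|\le1.\tag{2}$$
Condition (b) is a quantitative form of controllability: every direction of the state can be excited to amplitude $\mu$.

An *experiment* is a trajectory $(u^d,x^d,y^d=Cx^d)$ of any length $N$, with $|x^d(0)|\le1$ and $|u^d(s)|\le1$. It may depend on the system, but not on the noise. As in [1], an experiment used with the horizon $L$ must be persistently exciting of order $L+n+1$. The input is recorded exactly. The records $\tilde x^d$ and $\tilde y^d$ are *admissible* if $|\tilde x^d(s)-x^d(s)|\le\varepsilon$ and $|\tilde y^d(s)-y^d(s)|\le\varepsilon$ for all $s$, where $\varepsilon\in(0,1]$.

**Lemma 1** ([2, Cor. 2]). If $(A,B)$ is controllable and $u_{[0,N-1]}$ is persistently exciting of order $L+n+1$, then the rows of $H_1(x_{[0,N-L-1]})$ and $H_L(u_{[0,N-2]})$ are jointly linearly independent, for every corresponding state trajectory $x$.

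## III. OPTIMAL OFFSET FOR NOISY OFFLINE MEASUREMENTS

Without state constraints, the scheme of [1] solves at time $t$
$$\begin{aligned}\min_{\bar x,\alpha,\sigma^x,\sigma^y}\ &\rho^L|\bar x(t-L)-\hat x(t-L)|_P^2+\sum_{k=1}^L\rho^k|\sigma^y(t-k)|_R^2+c_\sigma|\sigma^x|^2+2c_\alpha\varepsilon|\alpha|^2\\ \text{s.t. }&\begin{bmatrix}H_L(u^d_{[0,N-2]})\\H_L(\tilde y^d_{[0,N-2]})\\H_{L+1}(\tilde x^d_{[0,N-1]})\end{bmatrix}\alpha=\begin{bmatrix}u_{[t-L,t-1]}\\\tilde y_{[t-L,t-1]}-\sigma^y\\\bar x_{[t-L,t]}+\sigma^x\end{bmatrix}\end{aligned}\tag{3}$$
and returns $\hat x(t)=\bar x(t)$. Here $|z|_P^2=z^\top Pz$, the initial guess $\hat x(0)$ is given, and $t$ takes the place of $L$ for $1\le t<L$. The *weights* $P,R\succ0$, $\rho\in(0,1)$, and $c_\sigma,c_\alpha>0$ are arbitrary.

**Definition 1.** An estimator has the *offset* $\gamma\ge\varepsilon$ if there are $c_1,c_2\ge0$ and $\lambda\in(0,1)$ such that
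$$|\hat x(t)-x(t)|\le c_1\lambda^t|\hat x(0)-x(0)|+c_2\sum_{k=1}^t\lambda^k|v(t-k)|+\gamma\tag{4}$$
for all admissible records, all $t\ge0$, and all $x(0)$, $\hat x(0)$, $u(\cdot)$, $v(\cdot)$ with values of norm at most one, and
$$c_2|C|\le1/T.\tag{5}$$

Inequality (4) is the pRES estimate of [1] at a fixed noise level, without the normalization $c_2\ge1$. Let $\gamma_L^*$ be the infimum of the offsets of (3) over all experiments and weights, and let $\gamma^*=\inf_L\gamma_L^*$.

**Remark 1.** Requirement (5) asks the estimator to average the online noise over the time scale of the system, as a sampled continuous-time observer does. Without some such requirement, a sensor with $C=I$ would make the dynamics irrelevant. The requirement is void for $C=0$. A bound $\bar c/T$ with fixed $\bar c\ge1$ is covered, for $T\ge2\bar c$, by dividing $T$ and $\mu$ by $\bar c$. The convention $\gamma\ge\varepsilon$ reflects that the records cannot reveal a rescaling of the state by $1-\varepsilon$.

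The relevant quantities are
$$\delta_L=\min_{\chi=\pm1}|A^L-\chi I|,\qquad \Lambda_L=\Big(1+\frac TL\Big)\big(\varepsilon\sqrt L\,\delta_L+\varepsilon^2\big).\tag{6}$$
With $\xi:=\mu/(1+T/L)$, we have
$$2\ge\delta_L\ge1-|A|^L\ge1-e^{-\mu L/T}\ge\xi,\qquad\text{and hence}\qquad\Lambda_L\ge\mu\varepsilon\sqrt L.\tag{7}$$

**Theorem 1** (Lower bound). Let Assumption 1 hold. For every horizon $L\ge1$, every experiment, and all weights, any offset $\gamma$ of scheme (3) satisfies $\gamma\ge c\min\{1,\Lambda_L\}$, where $c>0$ depends only on $n$.

**Theorem 2** (Attainability). Let Assumption 1 hold. There is $c>0$, depending only on $n$ and $\mu$, such that whenever $\Lambda_L\le c$, some experiment and some weights give scheme (3) an offset $\gamma\lesssim\Lambda_L$. Consequently, for all $L\ge1$,
$$\min\{1,\gamma_L^*\}\asymp\min\{1,\Lambda_L\}.\tag{8}$$

Offsets above one are of no interest, since $\hat x=0$ has an error of at most one. The proofs are given in Appendices B and C. Three mechanisms produce the lower bound.

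- *Long horizons overfit.* The scheme fits a free coefficient for each of the $L$ inputs in the window, which costs $\varepsilon\sqrt L$. This effect is related to the divergence in [10].
- *Short horizons add damping.* Noise in the recorded states shrinks the fitted transition matrix by a relative amount of order $\varepsilon^2$, and this accumulates over $T/L$ windows. This is the classical errors-in-variables bias [11]. We show that no experiment and no weights remove it.
- *The horizon must be a return time.* An interior noise sample enters the Hankel matrix once at the start of a window and once at the end of another. Its two effects can cancel for all noise directions only if $A^L$ is close to $\pm I$.

The data themselves do not impose these losses. Following set-membership identification [12], call a pair $(\hat A,\hat B)$ of the size of $(A,B)$ *consistent* if it has a trajectory driven by $u^d$ that stays within $\varepsilon$ of $\tilde x^d$. The true pair is always consistent.

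**Theorem 3** (Model-based estimation). Let Assumption 1 hold, and let $\varepsilon$ be smaller than a constant depending only on $n$ and $\mu$. There is an experiment of length $N\lesssim T$ such that, for any choice of a consistent pair, the estimator $\hat x(t+1)=\hat A\hat x(t)+\hat Bu(t)$ has an offset $\gamma\lesssim\varepsilon$, with $c_2=0$.

**Remark 2.** The estimator in Theorem 3 is model-based MHE with zero output weight. The theorem concerns accuracy only, as finding a consistent pair is a nonconvex problem. The experiments in Theorems 2 and 3 are both designed with knowledge of the system, so each method is judged at its best.

## IV. APPLICATION TO SAMPLED AND LIGHTLY DAMPED SYSTEMS

Let $Q$ be an orthogonal matrix with $|A-Q|\lesssim1/T$, for instance the polar factor of $A$, and put $d_L=\min_{\chi=\pm1}|Q^L-\chi I|$. Then
$$\Lambda_L\asymp\varepsilon\sqrt L+\frac{\varepsilon T d_L}{\sqrt L}+\frac{\varepsilon^2T}{L}.\tag{9}$$
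Indeed, for $L\le T$, (7) and $|A^L-Q^L|\lesssim L/T$ give $\delta_L\asymp d_L+L/T$. For $L>T$, both sides of (9) have the order $\varepsilon\sqrt L$.

The first and third terms in (9) sum to at least $\varepsilon^{4/3}T^{1/3}$. Together with the choice $L=\lceil T\rceil$, this shows that every system satisfying Assumption 1 has
$$\min\{1,\varepsilon^{4/3}T^{1/3}\}\lesssim\min\{1,\gamma^*\}\lesssim\varepsilon\sqrt T.$$
In the rest of this section, constants may depend on the fixed family of systems, but not on $T$ or $\varepsilon$.

### A. Fast Sampling

Let $(A_c,B_c)$ be a controllable single-input pair. Suppose that the eigenvalues of $-(A_c+A_c^\top)/2$ lie in $[\kappa_1,\kappa_2]$ with $\kappa_1>0$, and that $|B_c|\le\kappa_1$ and $|C|\le1$. Every such controllable system with Hurwitz $A_c$ can be brought into this form by a change of state coordinates and a scaling of the output. Sample it with a zero-order hold and period $t_s$, and put $T=1/(\kappa_2t_s)$.

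**Corollary 1.** For all sufficiently small $t_s$,
$$\min\{1,\gamma^*\}\asymp\min\{1,\ \varepsilon+\varepsilon^{4/3}T^{1/3}\}.$$

*Proof:* The singular values of $A=e^{t_sA_c}$ lie in $[e^{-\kappa_2t_s},e^{-\kappa_1t_s}]$, and $|B|\le1-e^{-\kappa_1t_s}$. Moreover, $G(t_s\omega)\to(i\omega I-A_c)^{-1}B_c$ as $t_s\to0$, and finitely many of these limits span $\mathbb C^n$. Thus, Assumption 1 holds with $\mu$ independent of $t_s$. Apply (8) and (9) with $Q=I$. The optimal order is attained at $L=\lceil(\varepsilon T)^{2/3}\rceil$. ∎

At a fixed noise level, sufficiently fast sampling therefore forces an offset of the order of the state itself.

### B. Light Damping

Let $A=(1-1/T)Q$, $B=b/T$, $|b|=1$, and $|C|\le1$. Here $(Q,b)$ is controllable, and $Q\in\mathbb R^{2r\times2r}$ is orthogonal with eigenvalues $e^{\pm i\pi\theta_1},\dots,e^{\pm i\pi\theta_r}$. Let $\|\cdot\|_{\mathbb Z}$ denote the distance to the integers. The vector $\theta$ is *badly approximable* if
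$$\inf_{k\ge1}\,k^{1/r}\max_j\|k\theta_j\|_{\mathbb Z}>0.$$
Such vectors exist for every $r$ [13, Ch. II].

**Corollary 2.** If $\theta$ is badly approximable, then, for all sufficiently large $T$,
$$\min\{1,\gamma^*\}\asymp\min\{1,\ \varepsilon T^{r/(2r+2)}+\varepsilon^{4/3}T^{1/3}\}.$$

*Proof:* By controllability, the vectors $G(\pm\pi\theta_j)$ converge as $T\to\infty$ to nonzero multiples of an orthonormal eigenbasis of $Q$. Hence, Assumption 1 holds with $\mu$ independent of $T$.

We have $d_L\ge\max_j|\sin(\pi L\theta_j)|\gtrsim L^{-1/r}$. Therefore, the first term in (9) is $\gtrsim\varepsilon T^{r/(2r+2)}$ if $L\ge T^{r/(r+1)}$, and the second term is so otherwise.

Conversely, let $K=\max\{T^{r/(r+1)},(\varepsilon T)^{2/3}\}$. Dirichlet's theorem [13, Ch. II] provides an integer $1\le k\le K$ with $\max_j\|k\theta_j\|_{\mathbb Z}\lesssim K^{-1/r}$. Bad approximability forces $k\gtrsim K$. Thus, $L=2k$ satisfies $L\asymp K$ and $d_L\lesssim K^{-1/r}$, and (8), (9) give the claim. ∎

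The exponent $r/(2r+2)$ tends to $1/2$. Hence, the general bound $\varepsilon\sqrt T$ admits no smaller exponent that is valid in all dimensions.

The dependence on the horizon is irregular. Take $r=1$, $\theta=(\sqrt5-1)/2$, large $T$, and $\varepsilon\le T^{-3/4}$. A Fibonacci number $L\asymp\sqrt T$ has $d_L\asymp1/L$ and attains the optimal order $\varepsilon T^{1/4}$. However, $d_{L+1}\asymp1$, so $\gamma_{L+1}^*\gtrsim\varepsilon T^{3/4}$. One more sample in the window costs a factor of order at least $\sqrt T$, even if the experiment and the weights are redesigned.

## V. CONCLUSION

We determined the order of the best offset of the unconstrained data-driven MHE scheme for slow single-input systems, under a requirement on the online noise gain. No improved analysis, tuning, or experiment can make this offset uniformly small in the time constant, whereas a consistent model achieves this.

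Several questions remain open. First, our lower bound uses that the estimate is linear in the online data, so it does not cover active state constraints or nonquadratic regularization. Second, we did not treat systems with several inputs or with widely separated time constants. Third, the trade-off between the offset and gains $c_2$ much larger than $1/T$ remains to be quantified.

## APPENDIX

### A. Closed Form of the Scheme

Let $M=N-L$ and
$$U=H_L(u^d_{[0,N-2]}),\quad Y=H_L(y^d_{[0,N-2]}),\quad X_0=H_1(x^d_{[0,M-1]}),\quad X_L=H_1(x^d_{[L,N-1]}).$$
Tildes denote the noisy versions. With $\Phi=A^L$, $F=[A^{L-1}B\ \cdots\ B]$, and the usual observability and Toeplitz matrices $O$ and $\mathcal T$,
$$X_L=\Phi X_0+FU,\qquad Y=OX_0+\mathcal TU.\tag{10}$$

Eliminating $\bar x$, $\sigma^x$, and $\sigma^y$ from (3) gives $\hat x(t)=\tilde X_L\alpha$, where $\alpha$ solves
$$\min_{U\alpha=u_{[t-L,t-1]}}|\alpha|^2+|\tilde X_0\alpha-\hat x(t-L)|^2_{\Gamma_x^{-1}}+|\tilde Y\alpha-\tilde y_{[t-L,t-1]}|^2_{\Gamma_y^{-1}}\tag{11}$$
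with
$$\Gamma_x=2c_\alpha\varepsilon(\rho^{-L}P^{-1}+c_\sigma^{-1}I),\qquad\Gamma_y=2c_\alpha\varepsilon\operatorname{diag}(\rho^{-L}R^{-1},\dots,\rho^{-1}R^{-1}).$$

Let $Z$ stack $\tilde X_0$, $\tilde Y$, and $U$, and let $\Gamma=\operatorname{diag}(\Gamma_x,\Gamma_y,0)$. Since $U$ has full row rank, $ZZ^\top+\Gamma\succ0$. The optimality conditions of (11) yield
$$\begin{gathered}\hat x(t)=\Psi\hat x(t-L)+K_y\tilde y_{[t-L,t-1]}+K_uu_{[t-L,t-1]},\\ [\Psi\ \ K_y\ \ K_u]=\tilde X_LZ^\top(ZZ^\top+\Gamma)^{-1}.\end{gathered}\tag{12}$$
Equivalently, these gains are the unique minimizer of
$$\|\tilde X_L-\Psi\tilde X_0-K_y\tilde Y-K_uU\|_F^2+\operatorname{tr}(\Psi\Gamma_x\Psi^\top+K_y\Gamma_yK_y^\top),\tag{13}$$
where $\|\cdot\|_F$ is the Frobenius norm. With $\Delta:=K_u+K_y\mathcal T-F$, the error $e=\hat x-x$ satisfies
$$e(t)=\Psi e(t-L)+(\Psi+K_yO-\Phi)x(t-L)+\Delta u_{[t-L,t-1]}+K_yv_{[t-L,t-1]}.\tag{14}$$

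### B. Proof of Theorem 1

In this proof, constants depend only on $n$. We may assume $\varepsilon\le\gamma\le1/100$. We write $x_j$, $\hat x_j$, $e_j$ for the values at time $jL$, and $q$ denotes a real unit vector. For $\zeta\in[-1,1]^N$, put $\zeta_0=\zeta_{[0,M-1]}$ and $\zeta_L=\zeta_{[L,N-1]}$. The *noise $(\zeta,q)$* is the admissible record $\tilde x^d(s)=x^d(s)+\varepsilon\zeta(s)q$, $\tilde y^d=y^d$. The gains in (12) depend on the record.

**Part I: Overfitting of the Input Window**

Let $L\ge2n+1$ and $k=\lfloor L/(2n+1)\rfloor$. We first construct $w\in[-1,1]^L$ such that $\beta=U^\dagger w$ satisfies
$$Fw=0,\qquad X_0\beta=0,\qquad|\beta|_1\ge\sqrt{k/3}.\tag{15}$$
Choose $k$ disjoint sets of $2n+1$ coordinates. The $i$th set supports a solution $w_i$ of the $2n$ equations in (15) with $|w_i|_\infty=1$. The entries of $U$ are bounded by one, so $\beta_i=U^\dagger w_i$ satisfies $|\beta_i|_1\ge|U\beta_i|_\infty=1$. For independent uniform signs $\chi_i$, the Khintchine and Cauchy–Schwarz inequalities give
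$$\mathbb E\Big|\sum_i\chi_i\beta_i\Big|_1\ge\frac1{\sqrt3}\sum_s\Big(\sum_i\beta_i(s)^2\Big)^{1/2}\ge\frac1{\sqrt{3k}}\sum_i|\beta_i|_1\ge\sqrt{k/3}.$$
Hence, some $w=\sum_i\chi_iw_i$ satisfies (15).

The matrix $K_u$ is not penalized in (13). Therefore, the residual matrix in (13) annihilates the row space of $U$, and in particular $\beta$. For the noise $(\zeta,q)$, (10) and (15) then give
$$\Delta w=\varepsilon(a_Lq-a_0\Psi q),\qquad a_L=\zeta_L^\top\beta,\quad a_0=\zeta_0^\top\beta.\tag{16}$$

Choose $\zeta$ with $\zeta_L=\operatorname{sign}\beta$, so that $a_L=|\beta|_1\ge|a_0|$. Start from $x(0)=\hat x(0)=0$ with $v=0$, and apply the input windows $(a_0/a_L)^{j-1}w,\dots,(a_0/a_L)w,\,w$. The state vanishes at all multiples of $L$. The sum obtained from (14) and (16) telescopes to
$$e_j=\varepsilon a_L\big(q-(a_0/a_L)^j\Psi^jq\big),$$
and $|e_j|\le\gamma$ by (4). Applying (4) with $x(0)=0$, $\hat x(0)=q$, $u=0$, and $v=0$ shows that $\limsup_j|\Psi^jq|\le\gamma$. Thus, $\gamma\ge\varepsilon a_L(1-\gamma)$, and
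$$\gamma\gtrsim\varepsilon\sqrt L.\tag{17}$$
For $L\le2n$, (17) follows from $\gamma\ge\varepsilon$.

If $L>T/100$, (17) proves the theorem. From now on, let $J=\lfloor T/(100L)\rfloor\ge1$. Since $1+T/L\lesssim J$, it remains to prove $\gamma\gtrsim J\varepsilon\sqrt L\,\delta_L$ and $\gamma\gtrsim J\varepsilon^2$.

**Part II: Two Bounds for Every Admissible Record**

Take $x(0)=\hat x(0)=q$, $u=0$, and $v=-Cx$. Then $\hat x_j=\Psi^jq$, and (4), (5) imply
$$|\Psi^j-\Phi^j|\le\gamma+JL/T\le0.02\qquad(0\le j\le J).\tag{18}$$
For these $j$, the singular values of $\Phi^j$ lie in $[0.99,1]$. Hence, those of $\Psi^j$ lie in $[0.97,1.02]$.

Next, let $D_j$ be the matrix that maps $x(0)=\hat x(0)$ to $e_j$ when $u=0$ and $v=0$. By (4), $|D_j|\le\gamma$. From rest, a single input window $w\in[-1,1]^L$ produces $e_{j+1}=\Psi^j\Delta w+D_jFw$, where $|Fw|\le L/T$. Superposing $J$ consecutive windows $\pm w$ gives, for all signs $\chi_j$,
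$$\Big|\sum_{j<J}\chi_j\Psi^j\Delta w\Big|\le\gamma+J\gamma L/T\le1.01\gamma.$$
Choose the signs separately for each of the $n$ coordinates and add the resulting bounds. This yields $0.97J|\Delta w|\le1.01n\gamma$, and therefore
$$|\Delta w|\le2n\gamma/J\qquad\text{for all }w\in[-1,1]^L.\tag{19}$$

**Part III: The Horizon Must Be a Return Time**

There is a number $\tau\asymp\gamma/(J\varepsilon\sqrt L)$ such that, for every $q$, some admissible record and some $\kappa\in\mathbb R$ satisfy
$$|\Psi q-\kappa q|\le\tau.\tag{20}$$
For $L\ge2n+1$, take $\zeta_0=\operatorname{sign}\beta$ and $\kappa=a_L/a_0$. Then (20) follows from (15), (16), and (19).

For $L\le2n$, take $\zeta=u^d$, and let $\iota$ be the first unit vector of $\mathbb R^L$. Then $\tilde X_0=X_0+\varepsilon q\iota^\top U$. The substitution $K_u'=K_u+\varepsilon\Psi q\iota^\top$ turns (13) into a regression of $X_L+\varepsilon q\zeta_L^\top$ on the noise-free regressors. By (12), $[\Psi\ K_y\ K_u']$ differs from the noise-free gains by a matrix whose columns are multiples of $q$. Denoting the noise-free value of $\Delta$ by $\Delta^0$, we obtain
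$$\Delta\iota+\varepsilon\Psi q=\Delta^0\iota+\varepsilon\kappa q$$
for some $\kappa\in\mathbb R$. Applying (19) to both records proves (20).

We now show that
$$\delta_L\le1/J+40\tau.\tag{21}$$
This is trivial for $\tau>1/20$. Otherwise, $\kappa\neq0$ because $|\Psi q|\ge0.97$. Put
$$\chi=\operatorname{sign}\kappa,\qquad f_j=\Psi^jq/|\Psi^jq|,\qquad j_0=\min\{J,\lfloor1/(20\tau)\rfloor\}\ge1.$$
For $j<J$, (20) gives $|\Psi^{j+1}q-\kappa\Psi^jq|\le1.02\tau$. Using $\big|y/|y|-z/|z|\big|\le2|y-z|/|y|$, we obtain $|f_{j+1}-\chi f_j|\le3\tau$. Also, $|\Phi^jq-f_j|\le0.05$ for $j\le J$ by (18). Hence,
$$|\Phi^jq-\chi^jq|\le3j\tau+0.05\le1/5\qquad(0\le j\le j_0).$$

The case $j=1$ shows that $q^\top\Phi q$ is nonzero and has the sign $\chi$. A real quadratic form without nontrivial zeros is definite, so $\chi$ does not depend on $q$. Thus, $|(\chi\Phi)^j-I|\le1/5$ for $j\le j_0$.

We finish as in the classical proof that matrix groups have no small subgroups. In the identity
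$$(\chi\Phi)^{j_0}-I=(\chi\Phi-I)\sum_{j<j_0}(\chi\Phi)^j,$$
the sum has singular values of at least $4j_0/5$. Hence, $\delta_L\le1/(4j_0)$, which implies (21). Multiplying (21) by $J\varepsilon\sqrt L$ and using (17) gives $J\varepsilon\sqrt L\,\delta_L\lesssim\gamma$.

**Part IV: Spurious Damping**

Let $A'=(1-\varepsilon/(2N))A$, and let $x'$ be the trajectory of $(A',B)$ with input $u^d$ and initial state $x^d(0)$. Then $|x'(s)|\le1$ and $|x'(s)-x^d(s)|\le s\varepsilon/(2N)\le\varepsilon/2$. In this part, primes refer to the system $(A',B,C)$ and its trajectory $x'$. By Lemma 1, the rows of $X_0'$ and $U$ are linearly independent.

Consider the polytope of all $\zeta\in[-1,1]^N$ that are supported on $\{s<M:\lfloor s/L\rfloor\text{ even}\}$ and for which $\zeta_0$ and $\zeta_L$ are orthogonal to these $n+L$ rows. The support set has at least $M/2$ elements. At a vertex, at most $2(n+L)$ of the corresponding entries differ from $\pm1$. We thus obtain $\zeta$ with
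$$|\zeta_0|^2\ge M/2-2(n+L),\qquad\zeta_0^\top\zeta_L=0,$$
where the second relation follows from the support.

The record $\tilde x^d=x'+\frac\varepsilon2\zeta q$, $\tilde y^d=Cx'$ is admissible. By (10), (12), and the orthogonality relations, it gives the same gains as the exact record $(x',Cx')$ with $\Gamma_x$ replaced by
$$\Gamma_x'=\Gamma_x+\nu qq^\top,\qquad\nu=\varepsilon^2|\zeta_0|^2/4.$$

We compute these gains from (11) with a zero input window. The minimum of $|\alpha|^2$ subject to $X_0'\alpha=z$ and $U\alpha=0$ is a quadratic form $z^\top Wz$. Since $|X_0'|^2\le M$, we have $W\succeq I/M$. Put $\Omega=W+\Gamma_x'^{-1}+O'^\top\Gamma_y^{-1}O'$. Minimizing over $z$ yields
$$\Psi=\Phi'\Omega^{-1}\Gamma_x'^{-1},\qquad\bar\Psi:=\Psi+K_yO'=\Phi'(I-\Omega^{-1}W).$$

The singular values of $\Psi$ exceed $1/2$, and $|\Phi'|\le1$. Hence, the eigenvalues of $\Omega^{-1}\Gamma_x'^{-1}$ exceed $1/2$, that is, $\Omega\preceq2\Gamma_x'^{-1}$. Moreover, $\nu q^\top\Gamma_x'^{-1}q\le1$. The eigenvalues of $\Omega^{-1}W$ lie in $(0,1)$, and the largest is therefore at least $q^\top Wq/q^\top\Omega q\ge\nu/(2M)$. It follows that
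$$\frac{|\det\bar\Psi|}{|\det\Phi|}\le\exp\Big(-\frac{\varepsilon L}{2N}-\frac{\varepsilon^2|\zeta_0|^2}{8M}\Big)\le\exp\Big(-\frac{\varepsilon^2}{34n}\Big).\tag{22}$$
For the last step, $|\zeta_0|^2\ge M/4$ if $M\ge8(n+L)$, and $N\le17nL$ otherwise.

Finally, let $x(0)=\hat x(0)$ be any unit vector and let $u=0$. Choose $v$ such that the measured output window starting at time $jL$ equals $O'\hat x_j$. Then $\hat x_j=\bar\Psi^jx(0)$, and $|v|\le|C|(|e_j|+\varepsilon)$ on this window. If $|e_i|\le2\gamma$ for all $i<j$, where $j\le J$, then (4) and (5) give $|e_j|\le\gamma+3\gamma/100\le2\gamma$. By induction, $|\bar\Psi^J-\Phi^J|\le2\gamma$.

Thus, all singular values of $\Phi^{-J}\bar\Psi^J$ are at least $1-3\gamma\ge e^{-4\gamma}$. Comparing determinants with (22) gives $4n\gamma\ge J\varepsilon^2/(34n)$. ∎

### C. Proof of Theorem 2

Here and in Appendix D, let $\mathcal Q$ be a net of the unit sphere of $\mathbb R^n$ with mesh $\mu/(16n)$ and $\ell$ elements, where $n\le\ell\lesssim1$. Let $T_1=\lceil(T/\mu)\ln(4/\mu)\rceil$. Assumption 1 implies
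$$|A|^{T_1}\le\mu/4,\qquad\sum_{k<T_1}|q^\top A^kB|\ge3\mu/4\quad\text{for }|q|=1.\tag{23}$$
Write $\delta=\delta_L$, let $\chi$ attain the minimum in (6), and let $S$ stack $X_0$ and $U$.

**Part I: Design of the Experiment**

We construct an experiment with $N\le2M$ and a number $a\in(0,1]$ with $a^{-2}\lesssim1+\delta L$ such that the following hold.

- (E1) $|X_0^\top g+U^\top h|^2\gtrsim M(a^2|g|^2+|h|^2)$ for all $g\in\mathbb R^n$ and $h\in\mathbb R^L$.
- (E2) Every $\alpha$ in the row space of $S$, extended by zero to $\mathbb Z$, satisfies $\sum_s(\alpha(s-L)-\chi\alpha(s))^2\lesssim\delta^2|\alpha|^2$.
- (E3) $|X_0U^\dagger w|\lesssim1+a^2\delta L$ for all $w\in[-1,1]^L$.

It suffices to verify these properties for the time averages $\langle\cdot\rangle$ of an infinite bounded trajectory. Indeed, after division by $M$, the finitely many Gram matrices involved converge to their time averages, and the limit in (E1) is positive definite. We can then take $N$ large. Let $c_0\le\mu^2/4$ be a small constant, fixed below.

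*Case $L>c_0T$.* Use a typical realization of independent uniform signs as input, and let $a=T^{-1/2}$. The input is then white, and the state is uncorrelated with present and future inputs. By (23) and the Cauchy–Schwarz inequality, $\langle(q^\top x^d)^2\rangle=\sum_k(q^\top A^kB)^2\gtrsim1/T$. This proves (E1), (E3), and persistency of excitation. Since $\delta\gtrsim1$ by (7), both (E2) and the bound on $a^{-2}$ are immediate.

*Case $L\le c_0T$.* Here $L/T\lesssim\delta$. Call a frequency *recurrent* if $|e^{i\omega L}-\chi|\lesssim\delta$.

For each $q\in\mathcal Q$, pick $\omega_q$ with $|q^\top G(\omega_q)|\ge\mu$. Since $G(\omega)e^{i\omega s}$ is the trajectory for the input $e^{i\omega s}$, we have $|(e^{i\omega L}I-\Phi)G(\omega)|\le L/T$. Hence, $|e^{i\omega_qL}-\chi|\le\delta+L/(\mu T)$, and $\omega_q$ is recurrent. Furthermore,
$$\int_{-\pi}^{\pi}|G|^2d\omega=2\pi\sum_k|A^kB|^2\le2\pi/T.$$
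Thus, some $\omega_q'$ within $4\pi/(\mu^2T)$ of $\omega_q$ has $|G(\omega_q')|\le\mu/2$. It is recurrent as well. By (2) and the net property,
$$\max_{q\in\mathcal Q}|g^\top(G(\omega_q)-G(\omega_q'))|\ge\mu|g|/4\qquad\text{for all }g\in\mathbb R^n.\tag{24}$$
This holds even with $3\mu/8$ in place of $\mu/4$, so it survives small perturbations of the frequencies.

We add a chirp of the type introduced in [14]. Let $\psi(s)=e^{i\pi s^2/L+i\omega_0s}$, where $(-1)^Le^{i\omega_0L}=\chi e^{i\delta}$. Then $\psi(s+L)=\chi e^{i\delta}\psi(s)$. Hence, $\psi$ and $\bar\psi$ are trigonometric polynomials with recurrent frequencies. Their frequency sets are disjoint, because $0<\delta<\pi$. Also, $\langle\psi(s+k)\bar\psi(s)\rangle=0$ for $0<|k|<L$.

The windows of $u_c=\frac12\operatorname{Re}\psi$ therefore have the covariance $I/8$. Splitting the convolution into blocks of length $L$ shows that the steady-state response $x_c$ to $u_c$ satisfies
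$$\langle|x_c|^2\rangle^{1/2}\le\frac{\sqrt L\,|B|}{1-|A|^L}\lesssim L^{-1/2}.\tag{25}$$

Perturb the frequencies in $\mathcal F=\{\pm\omega_q,\pm\omega_q':q\in\mathcal Q\}$ slightly, keeping the symmetry, so that they are distinct modulo $2\pi$ and differ from those of $u_c$. Apply, in steady state,
$$u^d(s)=u_c(s)+\frac a2\sum_{\omega\in\mathcal F}e^{i\omega s},\qquad a=\frac1{4\ell}\min\{1,TL^{-3/2}\}.$$
Then $|u^d|\le1$, $|x^d|\le1$, and $a^{-2}\lesssim1+L^3/T^2\lesssim1+\delta L$. The input contains $2L+4\ell\ge L+n+1$ frequencies, so it is persistently exciting of the required order. All of them are recurrent, which proves (E2).

To prove (E1), put $\phi(\omega)=(e^{i\omega k})_{k=0}^{L-1}$ and $f=\langle(g^\top x^d(s)+h^\top u^d_{[s,s+L-1]})^2\rangle^{1/2}$. Orthogonality of distinct frequencies and (25) give
$$|h|\lesssim f+|g|/\sqrt L,\qquad a|g^\top G(\omega)+h^\top\phi(\omega)|\le2f\quad(\omega\in\mathcal F).$$
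Since $|\phi(\omega_q)-\phi(\omega_q')|\lesssim L^{3/2}/T$, (24) implies
$$a|g|\lesssim f+aL^{3/2}T^{-1}|h|\lesssim f+(L/T)\,a|g|.$$
The constants here do not depend on $c_0$. For $c_0$ small enough, we obtain $a|g|\lesssim f$. Then also $|h|\lesssim f$, because $a^{-1}\lesssim\sqrt L$. This proves (E1).

To prove (E3), note that the covariance of the input window is
$$\Sigma=\frac18I+\frac{a^2}4\sum_{\omega\in\mathcal F}\phi(\omega)\phi(\omega)^*.$$
Let $h=\Sigma^{-1}w$, so that $|h|\le8\sqrt L$. For each $\omega\in\mathcal F$, choose $\bar\omega$ with $e^{i\bar\omega L}=\chi$ and $|\omega-\bar\omega|\lesssim\delta/L$. Then $|\phi(\omega)-\phi(\bar\omega)|\lesssim\delta\sqrt L$. Replacing each $\omega$ by $\bar\omega$ in $\Sigma$ gives a matrix $\bar\Sigma$ with $|\bar\Sigma-\Sigma|\lesssim a^2\delta L$.

Any two of the vectors $\phi(\bar\omega)$ are equal or orthogonal. Each is therefore an eigenvector of $\bar\Sigma$ with an eigenvalue of at least $a^2L/4$. Multiplying $\bar\Sigma h=w+(\bar\Sigma-\Sigma)h$ by $\phi(\bar\omega)^*$ gives $|\phi(\bar\omega)^*h|\lesssim a^{-2}+\delta L$. The same bound follows for $|\phi(\omega)^*h|$. By (2) and (25), the limit of $X_0U^\dagger w$ satisfies
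$$|\langle x^d(s)\,h^\top u^d_{[s,s+L-1]}\rangle|\lesssim L^{-1/2}|h|+a^2\sum_{\omega\in\mathcal F}|\phi(\omega)^*h|\lesssim1+a^2\delta L.$$

**Part II: The Error in One Window**

Put $E_0=\tilde X_0-X_0$ and $E_L=\tilde X_L-X_L$. Both have norm at most $\varepsilon\sqrt M$. Let $\tilde S$ stack $\tilde X_0$ and $U$. By (7), $\varepsilon/a\lesssim\varepsilon\sqrt L\lesssim\Lambda_L\le c$. For $c$ small enough, (E1) therefore gives $|E_0^\top g|\le\frac12|X_0^\top g+U^\top h|$ for all $g$ and $h$. Hence, (E1) also holds with $\tilde X_0$ in place of $X_0$.

For $|z|\le1$ and $|w|_\infty\le1$, write
$$\alpha:=\tilde S^\dagger\begin{bmatrix}z\\w\end{bmatrix}=\alpha_0+E_0^\top g,\qquad\alpha_0=X_0^\top g+U^\top h.$$
From $|\alpha|^2=g^\top z+h^\top w$ and (E1), we obtain
$$|\alpha_0|\le2|\alpha|\lesssim(a^{-1}+\sqrt L)/\sqrt M\lesssim\sqrt{L/M}.\tag{26}$$
Eliminating $h$ gives
$$\tilde X_0(I-U^\dagger U)\tilde X_0^\top g=z-X_0U^\dagger w-E_0U^\dagger w.$$
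By (E1), the matrix on the left has eigenvalues $\gtrsim a^2M$, and $|E_0U^\dagger w|\lesssim\varepsilon\sqrt L\lesssim1$. Together with (E3), this yields
$$M|g|\lesssim a^{-2}+\delta L\lesssim1+\delta L.\tag{27}$$

By (10), $\tilde X_L\alpha-\Phi z-Fw=(E_L-\Phi E_0)\alpha$. This vector equals
$$\sum_{s=0}^{N-1}(\tilde x^d(s)-x^d(s))\big(\alpha_0(s-L)-\chi\alpha_0(s)\big)+(\chi I-\Phi)E_0\alpha_0+(E_L-\Phi E_0)E_0^\top g.$$
The first two terms are $\lesssim\varepsilon\delta\sqrt L$ by (E2) and (26). The third is $\lesssim\varepsilon^2(1+\delta L)$ by (27). Since $\varepsilon\sqrt L\lesssim1$,
$$|\tilde X_L\alpha-\Phi z-Fw|\lesssim\varepsilon\sqrt L\,\delta+\varepsilon^2\lesssim\xi\Lambda_L.\tag{28}$$

For the initial horizons $1\le t<L$, the analogue of $S$ consists of the first $n+t$ rows of $S$ with $L-t$ further columns. Thus, (E1) and (26) remain valid, and the corresponding error is $\lesssim\varepsilon\sqrt L\lesssim\Lambda_L$.

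**Part III: Choice of the Weights and Recursion**

Take $\rho=|A|$, $R=I$, $c_\alpha=k$, $P=k^2I$, and $c_\sigma=k^2$. As $k\to\infty$, we have $\Gamma_x\to0$ and $\Gamma_y^{-1}\to0$. The matrix $\tilde S$ has full row rank on the compact set of admissible records. Block inversion in (12) therefore gives $K_y\to0$ and $[\Psi\ K_u]\to\tilde X_L\tilde S^\dagger$, uniformly over the records. The same holds for the initial horizons.

Fix $\kappa>0$. For large $k$ and small $c$, (7) and (28) with $w=0$ give $|\Psi|\le1-\xi/2$. By (14) and Part II, there is $\gamma_0\lesssim\Lambda_L$ with
$$\begin{aligned}|e(t)|&\le(1-\xi/2)|e(t-L)|+\xi\gamma_0+\kappa\sum_{i=1}^L|v(t-i)|&&(t\ge L),\\ |e(t)|&\le2|e(0)|+\gamma_0+\kappa\sum_{i=1}^t|v(t-i)|&&(t<L).\end{aligned}$$
Iteration yields (4) with $\lambda=(1-\xi/2)^{1/L}$, $c_1=4$, $c_2=2\kappa$, and $\gamma=3\gamma_0+\varepsilon\lesssim\Lambda_L$. The choice $\kappa=1/(2T)$ ensures (5). Combined with Theorem 1, this proves (8). ∎

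### D. Proof of Theorem 3

Let $T_2=\lceil T/2\rceil\le T_1$. Start at $x^d(0)=0$ and apply the following three segments for each $q\in\mathcal Q$.

1. Apply $\operatorname{sign}(q^\top A^kB)$ for $k=T_1-1,\dots,0$. By (23), the final state $z_q$ satisfies $q^\top z_q\ge\mu/2$.
2. Apply zero input for $T_1$ steps.
3. Apply signs $\chi_{T_2-1},\dots,\chi_0$ for which $V_q=\sum_{k<T_2}\chi_kA^k$ satisfies $|V_qq|\ge T_2/(2n)$. Such signs exist: since $|A^kq|\ge1/2$ for $k<T_2$, some coordinate of $A^kq$ has an absolute sum of at least $T_2/(2n)$.

The total length is $\lesssim T$. A consistent pair has a trajectory within $2\varepsilon$ of $x^d$. Let $\hat z_q$ be its state at the start of the second segment. This segment gives $|(\hat A^k-A^k)\hat z_q|\le4\varepsilon$ for $k\le T_1$. For every unit vector $z$, some $q\in\mathcal Q$ satisfies $z^\top\hat z_q\ge\mu/2-\mu/16-2\varepsilon\ge\mu/4$. Choosing $z$ as a leading right singular vector of $\hat A^k-A^k$ yields
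$$|\hat A^k-A^k|\le16\varepsilon/\mu\qquad(k\le T_1).\tag{29}$$

Define $\hat V_q$ like $V_q$, with $\hat A$ in place of $A$. Comparing the states at the end of the third segment and using (29) gives $|\hat V_q\hat B-V_qB|\lesssim\varepsilon$. Since $|\hat V_q-V_q|\le16\varepsilon T_2/\mu$ and $|B|\le1/T$, it follows that $|\hat V_q(\hat B-B)|\lesssim\varepsilon$.

If $\hat B\ne B$, choose $q\in\mathcal Q$ closest to the direction of $\hat B-B$. Then
$$|\hat V_q(\hat B-B)|\ge T_2\Big(\frac1{2n}-\frac1{16n}-\frac{16\varepsilon}\mu\Big)|\hat B-B|.$$
For small $\varepsilon$, we conclude that $|\hat B-B|\lesssim\varepsilon/T$. Together with (29), this gives $|\hat A^k\hat B-A^kB|\lesssim\varepsilon/T$ for $k\le T_1$.

Hence, there is $\gamma_0\lesssim\varepsilon$ such that the online error satisfies
$$|e(t+k)|\le|\hat A^k|\,|e(t)|+\gamma_0\qquad(k\le T_1).$$
By (23) and (29), $|\hat A^k|\le2$ for $k\le T_1$, and $|\hat A^{T_1}|\le1/2$. Iteration yields (4) with $\lambda=2^{-1/T_1}$, $c_1=4$, $c_2=0$, and $\gamma=5\gamma_0+\varepsilon\lesssim\varepsilon$. ∎
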